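# Defending Online RLHF against Local Feedback Attacks: Optimal Attack Overhead for Convex Reward Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many human comparisons online Reinforcement Learning from Human Feedback (RLHF) needs when an attacker may flip $C$ labels for every trajectory. The robust interface of Yang, Lyu, Liu and Lai uses $\tilde O(d^2/\gamma^2+Cd^{3/2}/\gamma)$ comparisons, where $d$ is the Eluder dimension and $\gamma$ is the reward tolerance times the minimum slope of the link. For every convex reward class, we reduce this to $\tilde O(d^{3/2}/\gamma^2+Cd/\gamma)$ with no additional episodes. We also prove three lower bounds. The new attack term is optimal up to logarithmic factors. No interface with accurate rewards and this attack term can lower the exponent $3/2$. Without convexity, the earlier attack term cannot be improved.**

***Index Terms*—reinforcement learning, human feedback, robust defense, query complexity, dithering**

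## I. Introduction

A preference-to-reward interface lets an ordinary reinforcement learning (RL) algorithm learn from human comparisons. The algorithm presents trajectories, and the interface answers with approximate rewards, consulting humans only when necessary [2]. Human labels are expensive and may be manipulated, so it matters how many extra labels a defense needs.

Yang, Lyu, Liu and Lai [1] studied attackers that may flip $C$ labels *per trajectory*. Suppose that the RL algorithm tolerates reward error $g$ and that the link has slope at least $\alpha$, and put $\gamma=\alpha g$. Their defense theorem [1, Theorem V.1] shows that their interface *R-P2R* learns an $\epsilon$-optimal policy with

$$O\left(\frac{d^2\ln(4d/\delta)}{\gamma^2}+\frac{Cd^{3/2}}{\gamma}\right)\tag{1}$$

comparisons. The errors on the $d$ measured trajectories can combine into an error $\sqrt d$ times larger on a new one. *R-P2R* therefore measures each of them to precision about $g/\sqrt d$.

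We show that most measurements can be far less precise. Random rounding turns the attacker's bias into nearly centered noise, and only measurements close to a rounding boundary need many labels. This alone is not enough, because later trajectories depend on earlier answers. The attacker can even use those answers to steer the RL algorithm toward a trajectory on which the estimate is wrong. Our defense controls both effects.

The results are the following.

- **Defense.** For convex reward classes, including tabular classes, linear classes and kernel balls, we remove a factor $\sqrt d$ from both terms of (1), up to logarithmic factors (Theorem V.1). The trajectory space may be infinite. Unlike (1), our bound depends polylogarithmically on the number of episodes.
- **Bradley–Terry link.** A sharper bound holds, which saves a factor $d$ when $C$ and $\gamma$ are small (Theorem V.2).
- **Attack.** The term $Cd/\gamma$ is necessary (Theorem IV.1), and convexity cannot be dropped (Theorem IV.2). For accurate interfaces with the optimal attack term, the exponent $3/2$ is also optimal (Theorem IV.3).

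Section II discusses earlier work and Section III fixes the model. Sections IV and V present the attacks and the defense, and Section VI concludes. Proofs are in the Appendix.

## II. Background and Related Work

**RLHF:** Wang, Liu and Jin [2] introduced the interface *P2R*, with $\tilde O(d^2/\gamma^2)$ comparisons in the absence of attacks. We keep their idea of measuring only trajectories that are independent in the Eluder sense [3].

**Attack on RLHF and Robust Defense:** To our knowledge, (1) is the best published bound for interfaces under a per-trajectory budget. Di, He and Gu [4] and Ni and Lai [5] bound regret for linear rewards when the *total* number of flips is limited. They use a comparison in every round, and a per-trajectory attacker may corrupt all such comparisons when trajectories do not repeat. The $\sqrt d$ amplification behind (1) is familiar from misspecified linear bandits [6].

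**Techniques:** Subtractive dither is classical [7]. Random rounding, and sampling until a random threshold is resolved, are used in replicable statistics [8], [9]. The affine representation for convex classes comes from optimal recovery [10]. Counting the transcripts of a lazy learner is standard in adaptive data analysis [11]. Gribelyuk et al. [12] use a hierarchy in which corrections become rarer toward the top, and Nikolov and Tang [13] give a layered mechanism for adaptive linear queries. Our hierarchy follows the same principle, but must also withstand an attacker who sees and alters the data. Our nonconvex example uses the idea of wiretap coding [14].

## III. Problem Formulation

### A. Reinforcement Learning with Human Feedback

We use the model of [1]. An episodic Markov decision process (MDP) has horizon $H$ and an unknown trajectory reward $r^*$ with values in $[0,H]$. A reference trajectory $\tau_0$ is fixed at the start, and $f^*=r^*-r^*(\tau_0)$. Any trajectory $\tau$ generated so far may be compared with $\tau_0$. Each comparison produces a fresh label with law $\mathrm{Ber}(\sigma(f^*(\tau)))$.

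**Assumption III.1** (Link Function). *The link $\sigma$ is known, $\sigma(0)=1/2$, and $\sigma'\ge\alpha>0$ on $[-H,H]$.*

**Assumption III.2** (Realizability). *The reward $r^*$ lies in a known class $\mathcal R$ of $[0,H]$-valued functions.*

**Definition III.1** (Eluder Dimension). *$\dim_{\rm E}(\mathcal F,\epsilon)$ is the greatest length of a sequence $x_1,x_2,\dots$ for which there are $\epsilon'>\epsilon$ and $h_i\in\mathcal F-\mathcal F$ with $\big(\sum_{j<i}h_i(x_j)^2\big)^{1/2}\le\epsilon'\le|h_i(x_i)|$ for all $i$.*

**Definition III.2** (Sample Complexity). *An RL algorithm $\mathscr A$ is $g(\epsilon)$-robust with sample complexity $\mathcal C(\epsilon,\delta)$ if, whenever each trajectory's reward is perturbed by at most $g(\epsilon)$, it finds an $\epsilon$-optimal policy from $\mathcal C(\epsilon,\delta)$ samples with probability at least $1-\delta$.*

As in the proofs of [1], [2], $\mathscr A$ is run on the shifted reward $f^*$, and a trajectory's perturbation may be chosen when it first appears. We write

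$$g=g(\epsilon),\quad\gamma=\alpha g,\quad\overline{\mathcal R}=\{r+c:r\in\mathcal R,\ c\in[-H,0]\},\quad d=\dim_{\rm E}(\overline{\mathcal R},g/2).$$

This is the same $d$ as in (1). We assume $1\le d<\infty$. We also assume $g\le H$, since otherwise the answer $0$ suffices. Hence $\gamma\le1/2$.

Let $T$ bound the number of reward requests. Thus $T=\mathcal C(\epsilon,\delta)$, or $H\mathcal C(\epsilon,\delta)$ for state-action preferences. The notation $\tilde O$ hides only powers of $\ln(5dT/\delta)$.

### B. Human Feedback Attack

**Definition III.3** (Local Attack Budget). *An attacker has budget $C\in\{0,1,\dots\}$ if it changes at most $C$ labels for each trajectory.*

The interface knows $C$. The attacker may know $r^*$, the MDP and both algorithms. It sees the true labels and the entire past, including the interface's internal state, but not future randomness. The RL algorithm receives only the answers from the interface.

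A *request rule* is a map, unknown to the interface, from earlier answers to the next trajectory. Fixing the randomness of $\mathscr A$ and the MDP gives such a rule.

**Definition III.4** (Accurate Interface). *An interface is $(g,T,\delta)$-accurate with $Q$ comparisons if the following holds for every $r^*\in\mathcal R$, request rule and attacker with budget $C$. With probability at least $1-\delta$, its first $T$ answers are all within $g$ of $f^*$ and use at most $Q$ comparisons in total.*

Both [1] and [2] obtain their policy guarantees through this property.

## IV. Attack

In this section $H=1$ and there is one state, so trajectories are actions. We call a link *regular* if $\alpha\le\sigma'\le2\alpha$ and $1/4\le\sigma\le3/4$ on $[-1,1]$. Examples are the Bradley–Terry link $\sigma(x)=1/(1+e^{-x})$ and the links $1/2+\alpha x$ with $\alpha\le1/4$.

Our basic attack makes labels look fair. Consider an action with label mean $p$, and a rate $q$ with $2|p-1/2|\le q\le1$. A true label can be generated by first drawing $W\sim\mathrm{Unif}[0,1]$. The label is a fair coin if $W>q$, and has law $\mathrm{Ber}(1/2+(p-1/2)/q)$ otherwise.

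**Algorithm 1** Masking an action at rate $q$

1. Given a true label, draw $W$ from its conditional law.
2. On the first $C$ occasions with $W\le q$, replace the label by a fresh fair coin.

Call an action *$q$-exposed* once $C+1$ of its comparisons have $W\le q$. Until then, the learner receives only fair coins from it. The variables $W$ are independent and uniform. Hence, for any threshold $q$ and any run with at most $Q$ comparisons,

$$\mathbb E[\text{number of }q\text{-exposed actions}]\le\frac{qQ}{C+1}.\tag{2}$$

We say that a learner *succeeds with $Q$ comparisons* if, for every reward in the class and every attacker with budget $C$, it finds a $2g$-optimal policy within $Q$ comparisons with probability at least $3/4$.

**Theorem IV.1.** *Let the link be regular, $g\le1/10$, and $d$ at least an absolute constant. There is a convex class with $\dim_{\rm E}(\overline{\mathcal R},g/2)\le d$ and at most $d$ actions on which success requires*
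$$Q=\Omega\left(d/\gamma^2+Cd/\gamma\right).$$

**Theorem IV.2.** *Under the same conditions, there is a nonconvex class with $\dim_{\rm E}(\overline{\mathcal R},g/2)\le d$ and at most $d^2$ actions on which success requires*
$$Q=\Omega\left(Cd^{3/2}/\gamma\right).$$

Trying every action once is a $g$-robust algorithm for $\epsilon=2g$. Theorem IV.2 therefore shows that the attack term in (1) is optimal for general classes, even when $T\le d^2$.

One might expect Theorem IV.1 to give the correct rate for convex classes. For accurate interfaces, it does not.

**Theorem IV.3.** *Fix a regular link and $\zeta>0$. No interface is $(g,T,1/4)$-accurate, for all convex classes and all $g,T,C$, with*
$$\tilde O\left(d^{3/2-\zeta}/\gamma^2+Cd/\gamma\right)$$
*comparisons. This already fails for linear classes with $T$ polynomial in their dimension.*

In the proof, the attacker finds a high-reward action that looks ordinary to the interface. It communicates this action to the request rule by slightly shifting the answers on other actions.

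## V. Defense

Our interface, Dithered Preference-to-Reward (*D-P2R*), uses the parameters

$$J=\lceil\log_2d\rceil+1,\quad n=d(J+1),\quad\Lambda=5\ln\frac{5dT}{\delta},\quad\rho=\frac g{2J+2},\quad w=\frac{\rho}{\sqrt{8\Lambda}},$$

$$m_\ell=2^\ell\left\lceil\frac{2\Lambda}{\alpha^2w^2}+\frac C{\alpha w}\right\rceil,\qquad\eta_\ell=\frac1{\alpha w}\left(\sqrt{\frac{2\Lambda}{m_\ell}}+\frac C{m_\ell}\right).$$

Set $M_\sigma=2\sqrt d/\gamma$ for the Bradley–Terry link and $M_\sigma=4d/\gamma^2$ otherwise. Let $L\ge0$ be the least integer with

$$M:=m_L\ge\max\{M_\sigma,\ 13C\sqrt n/(\alpha w)\}.$$

Let $\phi$ be the inverse of $\sigma|_{[-H,H]}$, extended to $[0,1]$ along its tangent lines at the endpoints. It is $1/\alpha$-Lipschitz.

Put $\mathcal F=\{r-r(\tau_0):r\in\mathcal R\}$. The interface keeps a list $S$ of measured trajectories, called *anchors*. We write $f_S\in\mathbb R^d$ for the values of $f$ on $S$, padded with zeros. All norms are Euclidean.

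**Algorithm 2** The *D-P2R* interface

Start with $S$ empty and $Y_0,\dots,Y_J,u_1,\dots,u_J$ equal to $0\in\mathbb R^d$. On a request $\tau$:

1. If $\tau$ was requested before, repeat its answer.
2. If some $h\in\mathcal F-\mathcal F$ has $\|h_S\|\le g/2<|h(\tau)|$, append $\tau$ to $S$, say as anchor $i$. For each $j=0,\dots,J$, obtain $Y_{j,i}$ from a new call to Algorithm 3.
3. By a fixed rule depending only on $(S,\tau)$, choose $b\in\mathbb R$ and $a$ supported on the anchors such that
$$\|a\|\le1,\qquad|f(\tau)-b-\langle a,f_S\rangle|\le g/4\quad\text{for all }f\in\mathcal F.\tag{3}$$
4. For each *level* $j=1,\dots,J$: while $e_j:=\langle Y_j-Y_{j-1}-\rho u_j,a\rangle$ satisfies $|e_j|>\rho$, update $u_j\leftarrow u_j+\mathrm{sign}(e_j)\,a$.
5. Return $\hat r=b+\langle Y_0+\rho\sum_ju_j,\ a\rangle$.

**Algorithm 3** Dithered-Comparison (in *D-P2R*)

1. Draw $U\sim\mathrm{Unif}[0,1)$.
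2. For $\ell=0,1,\dots$, compare $\tau$ with $\tau_0$ until this call has $m_\ell$ labels, and let $X_\ell$ be $\phi$ of their mean. Stop when $\mathrm{dist}(X_\ell/w+U,\mathbb Z)>\eta_\ell$ or $\ell=L$.
3. Draw $G\sim\mathcal N(0,1)$ and return $w\big(\lfloor X_\ell/w+U\rfloor-U+\tfrac12+G\big)$.

Algorithm 3 stops as soon as the rounded value is certain. Apart from a rare sampling failure, the attacker can change that value with probability only $O(n^{-1/2})$. The Gaussian noise turns this into $\chi^2$-divergence at most $1/n$ per call, so the attacker's influence over all $n$ calls stays bounded.

In Algorithm 2, each copy $Y_j$ corrects the copy below it. We bound the number of corrections by a quantity that halves at every level. With high probability, the top copy never affects an answer, and so it certifies all of them.

**Theorem V.1.** *Suppose Assumptions III.1 and III.2 hold and $\mathcal R$ is convex. Then D-P2R is $(g,T,\delta)$-accurate with*
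$$Q=\tilde O\left(\frac{d^{3/2}}{\alpha^2g^2}+\frac{Cd}{\alpha g}\right)$$
*comparisons. Consequently, against any attacker with local budget $C$, any $g(\epsilon)$-robust algorithm run with D-P2R learns an $\epsilon$-optimal policy for $r^*$ from $\mathcal C(\epsilon,\delta)$ samples and $Q$ comparisons, with probability at least $1-2\delta$.*

By Theorem IV.1, this is optimal up to logarithmic factors when $C\ge\sqrt d/\gamma$. That range contains every budget for which the attack term is the larger one in [1, Theorem V.1]. For a nonconvex class, the theorem applies to its convex hull, with $d$ computed from the hull.

**Theorem V.2.** *For the Bradley–Terry link, Theorem V.1 holds with*
$$Q=\tilde O\left(\frac d{\gamma^2}+\frac{Cd}{\gamma}+\frac{d^{5/4}\sqrt{C+1}}{\gamma^{3/2}}\right).$$

Up to logarithmic factors, this bound is also optimal when $(C+1)\gamma\le d^{-1/2}$, and it is always within $d^{1/4}$ of Theorem IV.1. Theorem IV.3 shows that the third term cannot simply be deleted.

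## VI. Conclusion

Up to logarithmic factors, the optimal attack term is $Cd/\gamma$ for convex reward classes and $Cd^{3/2}/\gamma$ for general ones. *D-P2R* attains the former while also reducing the attack-free term from $d^2/\gamma^2$ to $d^{3/2}/\gamma^2$. No accurate interface with the same attack term has a smaller exponent. We have not determined the exact rate at intermediate budgets or the best logarithmic factors, and we report no experiments.

## Appendix

Symbols introduced in a subsection are local to it. In the lower bounds, we forbid comparisons beyond the $Q$-th, which does not affect the success event.

### A. Proof of Theorems IV.1 and IV.2

**Lemma A.1.** *Let $D$ be even and sufficiently large, $N=D^2$, and $k=\lfloor D/32\rfloor$. There are lists $\mathcal L_1,\dots,\mathcal L_N$, each of $4^k$ words in $\{0,1\}^N$, with the following properties.*

*(i) Every pattern on a set $I$ of at most $k$ coordinates has frequency in $[\frac12,\frac32]\cdot2^{-|I|}$ in every list.*

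*(ii) For any set $I$ of $D$ coordinates, join two entries of the lists if their Hamming distance on $I$ is outside $(D/4,3D/4)$. This graph contains no forest with $D/2$ edges.*

*Proof.* Draw all words independently and uniformly. By Chernoff's bound, (i) fails with probability at most $2N(2N+1)^ke^{-2^k/12}=o(1)$.

The sums modulo two along the edges of a fixed forest are independent and uniform. Each satisfies the distance condition with probability at most $2e^{-D/8}$. Hence (ii) fails with probability at most
$$N^D(N4^k)^D(2e^{-D/8})^{D/2}=\big(\sqrt2\,D^44^ke^{-D/16}\big)^D=o(1).\qquad\square$$

*Proof of Theorem IV.2.* Take $D=2\lfloor d/8\rfloor$ and $\eta=60g/\sqrt D$. For $j\in[N]$ and $\xi\in\mathcal L_j$, the class contains the reward
$$r_{j,\xi}(j)=10g,\qquad r_{j,\xi}(i)=\eta\xi_i\quad(i\ne j).$$
We call $j$ its peak. Every $2g$-optimal policy has $j$ as its most likely action.

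*Dimension.* An action occurs at most twice in a sequence as in Definition III.1. A sequence of length $4D$ therefore has a subsequence of $2D$ distinct actions, still satisfying the definition with some $\epsilon'>g/2$. Let $I$ consist of the first $D$ of them, and let $x$ be one of the others. There is $h=r_{j,\xi}-r_{j',\xi'}+c$ with $\|h_I\|\le\epsilon'\le|h(x)|$.

At least $D-2$ actions in $I$ are not peaks of these two rewards. For large $D$, this gives
$$|c|\le\eta+\epsilon'/\sqrt{D-2}\le\epsilon'/4.$$
The two rewards thus differ at $x$ by at least $3\epsilon'/4>\eta$. It follows that exactly one of $j,j'$ equals $x$, and that $\epsilon'\le14g$.

At most one $v\in\{-1,0,1\}$ satisfies $|\eta v+c|<\eta/2$. So $\xi_i-\xi_i'$ is constant on $I$, apart from at most $1+(28g/\eta)^2\le D/4$ coordinates. The two entries are therefore adjacent in the graph of (ii).

The $D$ choices of $x$ give at least $D$ nonisolated vertices, and hence a forest with $D/2$ edges. This contradicts (ii), so the dimension is less than $4D\le d$.

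*Comparisons.* Draw $j$ uniformly, and then $\xi\in\mathcal L_j$ uniformly. If $\tau_0\ne j$, mask action $j$ at rate $q'=40\gamma\le1$ and all other actions at rate $q=4\alpha\eta$.

Consider an auxiliary run in which every action $i$, including $j$, has reward $\eta\xi_i$ and rate $q$. The two runs can be coupled to agree unless $j=\tau_0$ or $j$ becomes $q'$-exposed in the auxiliary run. In that run, let $B$ consist of $\tau_0$, the most likely action of the output policy, and the $q'$-exposed actions. The success probability is at most $\Pr(j\in B)$.

The auxiliary run depends on $(j,\xi)$ only by reading the bits of $\xi$ at $\tau_0$ and at $q$-exposed actions. Condition on its other randomness and on the bits read. If fewer than $k$ actions are $q$-exposed, (i) bounds the conditional probability of each value of $j$ by $3/N$. By (2) and Markov's inequality,
$$\frac34\le\frac{qQ}{k(C+1)}+\frac3N\left(2+\frac{q'Q}{C+1}\right).\tag{4}$$
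Both $q/k$ and $q'/N$ are $O(\gamma D^{-3/2})$, which proves the claim. $\square$

*Proof of Theorem IV.1.* Take $\mathcal R=[0,1]^N$ with $N=\lfloor d/2\rfloor$. The dimension is at most $2N$. Use the preceding rewards with $\eta=0$. The auxiliary run now reads no bits, so (4) holds without the first term on its right side. This gives $Q=\Omega(Cd/\gamma)$.

For the other term, use no attack. If $\tau_0\ne j$, only action $j$ has biased labels, with mean within $20\gamma$ of $1/2$. The Kullback–Leibler divergence of the all-fair run from this run is $O(\gamma^2)$ times the expected number of comparisons of $j$ in the all-fair run. Pinsker's inequality, averaged over $j$, gives $3/4\le2/N+O(\gamma\sqrt{Q/N})$. $\square$

### B. Proof of Theorem IV.3

We use two published facts.

- A linear class of dimension $p$ has Eluder dimension $O(p\ln p)$ when its feature norms, parameter norms and inverse scale are polynomial in $p$ [3].
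- Any law $\nu$ on $\{\pm1\}^D$ can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{D\,\mathrm{KL}(\nu\|\mathrm{Unif})/2}$ [15].

*The class.* We may assume $\zeta\le1/2$. Let $N\to\infty$ and set
$$g=\frac1N,\quad C=\lceil N^{3/2-\zeta}\rceil,\quad D=\lceil N^{\zeta/10}\rceil,$$
$$n_0=\Big\lfloor\frac N{D^3}\Big\rfloor,\quad\Delta=\frac{gD}{\sqrt{n_0}},\quad m=\Big\lfloor\frac C{4\alpha\Delta}\Big\rfloor.$$
Note that $\Delta=o(g)$. The reference has reward $1/2$, and other actions have reward $1/2+f$. There are $D^2$ rounds, $\lfloor N/D\rfloor$ groups, and two kinds of actions.

- Each round has $D$ bundles of $n_0$ *carriers*. Carrier $i$ has $f(i)=\theta_i\in[-\frac12,\frac12]$.
- For round $b$, group $k$ and $x\in\{\pm1\}^D$, the *probe* $(b,k,x)$ has $f=5g\langle\xi_k,x\rangle/D$, where $\xi_k\in[-1,1]^D$.

This class is convex, and $\overline{\mathcal R}$ is linear in at most $2N+1$ parameters. We make $T\le N^2$ requests. An interface as in the theorem would therefore be accurate with some $Q=CN^{2+o(1)}$.

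*Null experiment.* Independently draw $\theta_i\sim\mathrm{Unif}[-\frac14,\frac14]$, uniform signs $s_i$, and uniform $\xi_k,x_{b,k}\in\{\pm1\}^D$. Round $b$ requests its carriers, and then the probe $(b,k,x_{b,k})$ for each $k$.

The attacker gives the first $m$ labels of carrier $i$ the law $\mathrm{Ber}(\sigma(\theta_i'))$, where $\theta_i'=\theta_i+s_i\Delta$. Each of these labels is flipped with probability at most $2\alpha\Delta$. Probes are masked at rate $q=4\gamma D^{-1/3}$.

By the Chernoff and Hoeffding bounds, with probability $1-o(1)$ no carrier needs more than $C$ flips and all these probes have $|f|\le gD^{-1/3}$. On that event the attack is valid. At a cost of $o(1)$ in probability, we may thus ignore the carriers' budgets and clip the masking parameters to $[0,1]$. We do so in both experiments.

The received labels then depend on $\xi$ only through the values of $q$-exposed probes. Let $\mathcal H_b$ consist of the interface's coins, together with the requests, received labels, variables $W$ and exposed values before round $b$. Given $\mathcal H_b$, the $\xi_k$ are independent. Each is uniform on the vectors consistent with its exposed values. The attacker can compute this law, which we call $\nu_{b,k}$.

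*Planted experiment.* Draw a uniform pair $(b^*,k^*)$ and independent uniform signs $z_i$. The attacker and the request rule know these and $\theta$. Follow the null experiment before round $b^*$.

At the start of that round, the attacker draws $x^*$ given $\xi_{k^*}$, using the coupling of [15] for $\nu_{b^*,k^*}$. Thus $x^*$ is uniform given $\mathcal H_{b^*}$. For each carrier $i$ in bundle $h$ of this round, it uses $s_i=z_ix^*_h$. These signs are still independent and uniform, and are independent of $x^*$.

The request rule computes
$$\hat x_h=\mathrm{sign}\sum_{i\in\text{bundle }h}z_i(\hat r_i-\theta_i)$$
and uses $\hat x$ in place of $x_{b^*,k^*}$. This probe is masked at rate $q'=20\gamma$. The experiment ends after round $b^*$. Its *ideal version* uses $x^*$ in place of $\hat x$.

*Step 1: The planted probe has high reward.* Each exposed value has at most $D+1$ possibilities. The chain rule for mutual information and (2) give
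$$\mathbb E\,\mathrm{KL}(\nu_{b^*,k^*}\|\mathrm{Unif})\le\frac{qQ\ln(D+1)}{(C+1)\lfloor N/D\rfloor}=N^{o(1)}D^{2/3}=o(D).$$
The expected Hamming distance between $x^*$ and $\xi_{k^*}$ is therefore $o(D)$. Hence $f(b^*,k^*,x^*)\ge4g$ with probability $1-o(1)$.

*Step 2: Accurate answers transmit $x^*$.* We show that the event that all carrier answers are accurate but $\hat x\ne x^*$ has probability $o(1)$. Bit $h$ is correct if $\sum_is_i(\hat r_i-\theta_i)>0$ on its bundle. These sums are determined before the planted probe appears, so we may study them in the null experiment.

Change the prior so that the $\theta_i'$ are uniform on $[-\frac14,\frac14]$ and independent of $s$. This costs $O(N\Delta)=o(1)$ in total variation.

Given $\theta'$ and the interface's view, the likelihood factorizes over carriers. The $s_i$ are thus conditionally independent, with means $\mu_i$. Each $\mu_i$ is a martingale starting at zero. It changes only at comparisons of $i$ after the $m$-th, and each change is $O(\Delta)$ because the link is regular.

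After the last carrier answer of round $b^*$, we therefore have $\mathbb E\sum_i\mu_i^2=O(\Delta^2Q)$, and at most $Q/m$ of the $\mu_i$ are nonzero. By Cauchy–Schwarz,
$$g\,\mathbb E\sum_i|\mu_i|=O\left(\frac{g\Delta Q}{\sqrt m}\right)=\Delta N^{1-\zeta/2+o(1)}D^{5/4}=o(n_0\Delta).$$

Let $e_i$ be $\hat r_i-\theta_i'$ clipped to $[-2g,2g]$. It is determined by the conditioning. Accurate answers are not clipped, and for them the sum over a bundle is
$$\sum_is_i(\hat r_i-\theta_i)=n_0\Delta+\sum_is_ie_i.$$
With probability $1-o(1)$, the conditional mean of $\sum_is_ie_i$ exceeds $-n_0\Delta/2$ for all bundles of the round. In that case, Hoeffding's inequality bounds the probability that some $\sum_is_ie_i$ is at most $-n_0\Delta$ by $De^{-D^2/32}=o(1)$.

*Step 3: The interface does not notice the probe.* Call $(b,k)$ *touched* if a probe of group $k$ becomes $q$-exposed or $q'$-exposed during round $b$. By (2), the null experiment has at most $N^{1+o(1)}$ touched pairs in expectation, out of $(1-o(1))ND$. So $(b^*,k^*)$ is touched with probability $o(1)$.

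Compare the null experiment with the ideal planted one, given $\mathcal H_{b^*}$. In both, the probe vector at $(b^*,k^*)$ is uniform and independent of the carriers, the other groups and the future noise. In neither is $\xi_{k^*}$ consulted again until the pair is touched. The interface's views through round $b^*$ are therefore within $o(1)$ in total variation.

Accuracy forces the answer at $(b^*,k^*)$ to be at most $2g$ with probability at least $3/4-o(1)$ in the null experiment. By Steps 1 and 2, it forces that answer to be at least $3g$ with probability at least $3/4-o(1)$ in the ideal planted experiment. This is a contradiction. $\square$

### C. Proof of Theorems V.1 and V.2

Fix $r^*$, $\tau_0$, a request rule and an attacker.

**Lemma A.2.** *For every request sequence, there are at most $d$ anchors, and a pair $(a,b)$ satisfying (3) always exists.*

*Proof.* We have $\mathcal F\subseteq\overline{\mathcal R}$. Any initial segment of anchors $\tau_i$, with witnesses $h_i$, satisfies Definition III.1 with $\epsilon'=\min_i|h_i(\tau_i)|>g/2$. This proves the first claim.

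After Step 2, every $h\in\mathcal F-\mathcal F$ with $\|h_S\|\le g/2$ has $|h(\tau)|\le g/2$. The set $\mathcal F-\mathcal F$ is convex and contains zero, so scaling gives $h(\tau)\le\max\{g/2,\|h_S\|\}$ for all its members. Thus
$$\sup_h\ \min_{\|a\|\le1}\big[h(\tau)-\langle a,h_S\rangle\big]\le g/2.$$

Apply the minimax theorem to the closure of the bounded convex set of vectors $(h_S,h(\tau))$. It gives one $a$, supported on the anchors, for which the bracket is at most $g/2$ for every $h$. The values $f(\tau)-\langle a,f_S\rangle$ for $f\in\mathcal F$ then lie in an interval of length $g/2$. Take $b$ to be its midpoint. $\square$

In particular, there are at most $n$ calls to Algorithm 3. For a call with $f^*(\tau)=\theta$, generate all $M$ true labels, whether or not they are requested. Put $p=\sigma(\theta)$, let $\bar o_m$ be the mean of the first $m$ true labels, and let $X=\phi(\bar o_M)$. Define the *ideal output*
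$$Y^*=w\big(\lfloor X/w+U\rfloor-U+\tfrac12+G\big)=X+w(V^*+G).$$
Given the true labels, $V^*$ is uniform on $(-\frac12,\frac12]$. Denote the law of $Y^*$ by $P_\theta$.

**Lemma A.3.** *The law $P_\theta$ is sub-Gaussian about its mean with variance proxy $2w^2$. Its mean is within $g/(4\sqrt d)$ of $\theta$.*

*Proof.* By bounded differences, $X$ has variance proxy $1/(4\alpha^2M)\le w^2/4$. The independent centered terms $wV^*$ and $wG$ contribute $w^2/4$ and $w^2$.

For any link, $|\mathbb EX-\theta|\le\mathbb E|\bar o_M-p|/\alpha\le1/(2\alpha\sqrt M)$.

For the Bradley–Terry link, put $v(x)=x(1-x)$. Then $\phi'(x)=1/v(x')$, where $x'$ is $x$ clipped to $[\sigma(-H),\sigma(H)]$, and $v(x')\ge\alpha$. Hence $|\phi'(x)-\phi'(p)|\le|x-p|/(\alpha v(p))$. Taylor's formula gives
$$|\mathbb EX-\theta|\le\frac{\mathrm{Var}(\bar o_M)}{2\alpha v(p)}=\frac1{2\alpha M}.$$
In both cases, $M\ge M_\sigma$ gives the claim. $\square$

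A call is *typical* if $|\bar o_{m_\ell}-p|\le\sqrt{\Lambda/(2m_\ell)}$ for all $\ell\le L$. Given the past, this fails with probability at most $2(L+1)e^{-\Lambda}$. At most $C$ labels are flipped, so a typical call satisfies
$$|X_\ell-X|\le w\eta_\ell\tag{5}$$
at every stage it reaches. Define the *modified run* by making each atypical call return $Y^*$. It agrees with the real run until the first atypical call.

**Lemma A.4.** *In the modified run, given the entire past, the law $\tilde P$ of a call's output satisfies $\chi^2(\tilde P\|P_\theta)\le1/n$.*

*Proof.* By joint convexity of $\chi^2$, we may also condition on the $M$ true labels. The dither $U$ remains uniform. Atypical labels give divergence zero, so suppose the labels are typical. Write the output as $X+w(V+G)$, where $G$ is independent of $(V,V^*)$.

If the call stops before stage $L$, then $V=V^*$ by (5). At stage $L$, we have
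$$|X_L-X|/w\le\kappa:=C/(\alpha wM)\le1/(13\sqrt n).$$
Thus $V\ne V^*$ requires $\mathrm{dist}(X/w+U,\mathbb Z)\le\kappa$, which has probability $2\kappa$. Also, $|V|\le\frac12+\kappa\le1$.

Let $\varphi_v$ be the density of $\mathcal N(v,1)$. Put $\bar\varphi=\mathbb E\varphi_{V^*}$ and $\|\psi\|_*^2=\int\psi^2/\bar\varphi$. For $|v|\le1$, Jensen's inequality gives
$$\|\varphi_v\|_*^2\le\mathbb E\int\varphi_v^2/\varphi_{V^*}=\mathbb Ee^{(v-V^*)^2}\le e^{9/4}.$$
By the triangle inequality, the divergence is
$$\|\mathbb E(\varphi_V-\varphi_{V^*})\|_*^2\le(2\kappa\cdot2e^{9/8})^2\le152\kappa^2\le1/n.\qquad\square$$

In the *ideal run*, every call returns a fresh sample from the corresponding $P_\theta$.

**Lemma A.5.** *In the ideal run, all $T$ answers are within $g$ of $f^*$ with probability at least $1-\delta^2/25$.*

*Proof.* Generate $Y_{j,i}$ by applying the quantile function of the relevant $P_\theta$ to an independent uniform seed $\omega_{j,i}$. Put $D_j=Y_j-Y_{j-1}$ and
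$$\Phi_j=\langle D_j,u_j\rangle-\tfrac\rho2\|u_j\|^2.$$
A new anchor does not change $\Phi_j$. An update at level $j$ increases it by $|e_j|-\rho\|a\|^2/2>\rho/2$. Since $\Phi_j\le\|D_j\|^2/(2\rho)$, every loop terminates.

Give level $j$ the cap $K_j=2^{J-j}$. Let $E_j$ be the event that level $j$ is the first whose number of updates reaches its cap during the $T$ requests.

*Level 1.* On $E_1$, we have $\|D_1\|^2>\rho^2K_1\ge\rho^2d$, so some $|D_{1,i}|>\rho$. Given the past, each new coordinate of $D_1$ is centered with variance proxy $4w^2$. Since $\rho^2=8w^2\Lambda$, we get $\Pr(E_1)\le2de^{-\Lambda}$.

*Levels $j\ge2$.* Condition on the seeds of copies $0,\dots,j-2$. Record the request number, level and sign of every update at levels $j-1,\dots,J$, until level $j$ reaches its cap. On $E_j$, the record has at most $\sum_{l\ge j-1}K_l<4K_j$ entries. Since $J\le d$, the number of possible records is at most
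$$(2TJ+1)^{4K_j}\le(3dT)^{4K_j}.$$

Any fixed record lets us replay the run without the remaining seeds. Indeed, $Y_0$ and the levels below $j-1$ use only the conditioned seeds, and all other updates are read from the record. The replay determines a list of anchors and a final value $u$ of $u_j$.

Evaluate $D_j$ on this fixed list, using the seeds of copies $j-1$ and $j$. Its coordinates are independent and centered, with variance proxy $4w^2$. With $\beta=\rho/(4w^2)$,
$$\mathbb E\exp\left(\beta\big(\langle D_j,u\rangle-\tfrac\rho2\|u\|^2\big)\right)\le1.$$
If $E_j$ occurs with this record, the exponent exceeds $\beta\rho K_j/2=\Lambda K_j$. Markov's inequality and a union bound over records give
$$\Pr(E_j)\le\big((3dT)^4e^{-\Lambda}\big)^{K_j}\le(3dT)^4e^{-\Lambda}.$$

*Accuracy.* If no $E_j$ occurs, level $J$ makes no update, because $K_J=1$. The run then agrees with the run in which level $J$ is disabled.

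In the latter run, the anchors and all vectors $a$ are independent of the seeds of copy $J$. By Lemma A.3, the conditional bias of $\langle Y_J,a\rangle$ is at most $g/4$. Outside an event of probability $2Te^{-\Lambda}$, all its requests therefore satisfy
$$|\langle Y_J-f^*_S,a\rangle|\le g/4+\rho.$$

After Step 4, telescoping gives $|\hat r-b-\langle Y_J,a\rangle|\le J\rho$. Together with (3), this yields
$$|\hat r-f^*(\tau)|\le g/2+(J+1)\rho=g.$$
The total failure probability is at most
$$\big(2d+(J-1)(3dT)^4+2T\big)e^{-\Lambda}\le81(dT)^5e^{-\Lambda}\le\delta^2/25.\qquad\square$$

*Proof of Theorems V.1 and V.2.* List the outputs of the calls in order, padding the list to length $n$ with independent standard normals. The request rule is fixed. Hence earlier outputs determine whether there is another call and on which trajectory, and the list determines every answer.

Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the list in the ideal and modified runs. By convexity, Lemma A.4 remains true when we condition only on earlier outputs. Multiplying the conditional likelihood ratios gives
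$$\mathbb E_{\mathbb P}\big[(d\tilde{\mathbb P}/d\mathbb P)^2\big]\le(1+1/n)^n\le e.$$
By Cauchy–Schwarz and Lemma A.5, the modified run gives an inaccurate answer with probability at most $\sqrt{e\delta^2/25}<\delta/3$.

*Comparisons.* For $\ell<L$, let $N_\ell$ count the calls with $\mathrm{dist}(X/w+U,\mathbb Z)\le2\eta_\ell$. By (5), a typical call passes stage $\ell$ only if it is counted. It then requests $m_\ell$ more labels.

Each call is counted with conditional probability at most $4\eta_\ell$, so $\mathbb Ee^{N_\ell}\le e^{7n\eta_\ell}$. Thus $N_\ell\le7n\eta_\ell+\Lambda$ except with probability $e^{-\Lambda}$. If these bounds hold and all calls are typical, the number of comparisons is at most
$$nm_0+\sum_{\ell<L}(7n\eta_\ell+\Lambda)m_\ell\le nm_0+\frac{7n}{\alpha w}\big(4\sqrt{\Lambda M}+LC\big)+\Lambda M.\tag{6}$$

We have $n\le2d^2$, $M_\sigma\le4d/\gamma^2\le dm_0$ and $13C\sqrt n/(\alpha w)\le19dm_0$. Hence $2^L\le38d$ and $L+1\le7d$. The probability of an atypical call or an excessive $N_\ell$ is therefore at most
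$$3n(L+1)e^{-\Lambda}\le42d^3e^{-\Lambda}<\delta/3.$$

By the minimality of $L$, we have $M=\tilde O(\gamma^{-2}+M_\sigma+C\sqrt d/\gamma)$. So (6) is
$$\tilde O\left(\frac d{\gamma^2}+\frac{Cd}\gamma+\frac d\gamma\sqrt{M_\sigma+\frac{C\sqrt d}\gamma}\right).$$
Taking $M_\sigma=2\sqrt d/\gamma$ gives the bound of Theorem V.2. For either choice of $M_\sigma$, the inequalities $M_\sigma\le4d/\gamma^2$ and $2\sqrt{C\sqrt d/\gamma}\le C+\sqrt d/\gamma$ give the bound of Theorem V.1. This proves $(g,T,\delta)$-accuracy.

*The policy.* Average over the randomness of $\mathscr A$ and the MDP. Compare the real run with a run whose answers are clipped to within $g$ of $f^*$. The clipped answers are consistent on repeated trajectories and form a perturbation allowed by Definition III.2. With probability at least $1-\delta$, that run returns an $\epsilon$-optimal policy for $f^*$, and hence for $r^*$. The two runs agree on the accuracy event, so a union bound gives success probability at least $1-2\delta$. $\square$
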